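\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universality of the stable limit of infinitely wide deep neural networks:\\ a sharp moment criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fully connected feed-forward deep neural networks (NNs) whose weights are independent copies of a general, possibly skewed, random variable $w$ in the domain of attraction of an $\alpha$-stable law, $\alpha<2$. For an activation that grows like $|s|^\gamma$, we prove that the NN can be rescaled so that its units converge to independent stable processes if and only if $\E|w|^{\alpha/\gamma}=\infty$. The critical case $\gamma=1$ contains the ReLU, and it splits the domain of attraction in two. If $\E|w|^\alpha=\infty$, convergence holds for every depth and every joint growth of the widths; for Lipschitz activations it holds in H\"older spaces of every order below one. The limit is explicit, while the scaling depends on the law of $w$ and on the layer. If $\E|w|^\alpha<\infty$, no scaling produces independent non-degenerate units. This extends the limit theorem of \citet{ffp20}, which requires symmetric stable weights and a sub-linear activation.
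\end{abstract}

\section{Introduction}

As the widths of a deep neural network (NN) with independent and identically distributed (iid) Gaussian parameters diverge, its units become independent Gaussian processes \citep{neal,matthews}. This fact underlies: i) Bayesian inference with infinitely wide NNs \citep{lee18}; ii) the neural tangent kernel \citep{jacot}; iii) the theory of information propagation \citep{poole}. It is also universal, since other light-tailed weights lead to Gaussian limits too, for all the usual activations \citep{hanin}. \citet{ffp20} proved a heavy-tailed counterpart: with symmetric $\alpha$-stable parameters and a sub-linear activation, the units become independent $\alpha$-stable processes. We determine how far this second limit is universal.

One hidden layer already shows the difficulty. Let $f_1,\dots,f_n$ be the hidden units at a given input, and consider the outputs
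\[
S_i=\frac1a\sum_{j=1}^n w_{i,j}\,\phi(f_j),
\]
where the weights are symmetric and $\P(|w|>t)=t^{-\alpha}L(t)$, with $L$ slowly varying. Given the hidden layer, the $S_i$ are iid, with characteristic function close to
\[
\exp\Big\{-\sum_{j=1}^n\psi\big(|u\,\phi(f_j)|/a\big)\Big\},
\]
where $\psi(s)$ behaves like a multiple of $\P(|w|>1/s)$. The outputs become independent when this sum obeys a law of large numbers. For sub-linear $\phi$ the sum is carried by units of order one, and $L$ enters only through $L(a)$. For the ReLU, units of every size up to $\max_j|f_j|$ may contribute, so $L$ is probed over a polynomial range of scales. In deeper layers the $f_j$ are dependent, and their conditional tails are needed over that whole range. Weak convergence of the previous layer gives no information on these tails.

We work in the following setting: i) the weights lie in the domain of attraction of a stable law, and they may be skewed unless $\alpha=1$; ii) the depth is arbitrary; iii) the widths diverge jointly, at arbitrary relative speeds; iv) the activation may be sub-linear, linear or super-linear. For an activation of growth $|s|^\gamma$, we show that a limit with independent stable units exists exactly when
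\begin{equation}\label{eq:criterion}
\E|w|^{\alpha/\gamma}=\infty .
\end{equation}
This always holds if $\gamma<1$ and never holds if $\gamma>1$. Our main contribution is the case $\gamma=1$, where the answer depends on $L$. For instance, take the ReLU, Gaussian biases, equal widths $n$ and $L(t)\sim(\log t)^\rho$. All the laws with $\rho\ge-1$ give the same limit. For $\rho>-1$ the scaling $a^\alpha$ is of order $n(\log n)^{2\rho+1}$ after the first hidden layer, and of order $n(\log n)^{\rho+1}$ after the others. For $\rho<-1$ the units remain dependent at infinite width.

Section~\ref{sec:stable} collects facts on domains of attraction, and Section~\ref{sec:nets} defines the NNs. Section~\ref{sec:limits} states the results and outlines the main argument. Section~\ref{sec:related} compares them with earlier work, and Sections~\ref{sec:appl} and~\ref{sec:concl} discuss consequences and open questions. Complete proofs are in the Supplementary Material (SM A--D).

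\section{Stable distributions and their domains of attraction}\label{sec:stable}

We write $|\cdot|$ for the Euclidean norm, $\hat\mu$ for the Fourier transform of a measure $\mu$, and $\mu(g)=\int g\,\dd\mu$. Throughout, $\alpha\in(0,2]$ and $w$ is a real random variable, with characteristic function $\chi$, such that:
\begin{itemize}
\item if $\alpha<2$, then $\P(|w|>t)$ is regularly varying with index $-\alpha$, and $\P(\pm w>t)/\P(|w|>t)\to p_\pm$;
\item if $\alpha=2$, then $\E[w^2;|w|\le t]$ is eventually positive and slowly varying;
\item $\E w=0$ if $\alpha>1$, and $w$ is symmetric if $\alpha=1$.
\end{itemize}
The first two items describe the domains of attraction of the stable laws. The third ensures that sums of copies of $w$ need no centering.

For $\alpha<2$ let $C_\alpha=(\int_0^\infty s^{-\alpha}\sin s\,\dd s)^{-1}$ and $c_\alpha=(2-\alpha)/(2C_\alpha)$, and let $c_2=1/2$. Set
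\[
\psi(s)=c_\alpha\,\E\min(1,s^2w^2),\qquad
\kappa(u)=|u|^\alpha\Big(1-\ii(p_+-p_-)\tan\frac{\pi\alpha}{2}\operatorname{sgn}u\Big),
\]
where the imaginary term is dropped if $\alpha\in\{1,2\}$. The function $\psi$ is bounded, continuous and nondecreasing on $[0,\infty)$, positive on $(0,\infty)$, and regularly varying at $0$ with index $\alpha$. If $\alpha<2$, Karamata's theorem gives $\P(|w|>t)\sim C_\alpha\psi(1/t)$, and so
\begin{equation}\label{eq:moment}
\E|w|^\alpha=\infty\iff\int_0^1\psi(s)s^{-\alpha-1}\dd s=\infty .
\end{equation}
We use three classical facts:
\begin{align}
&\frac{1-\chi(su)}{\psi(s)}\to\kappa(u)\quad\text{as }s\downarrow0,\text{ uniformly for bounded }u;\label{eq:doa}\\
&|1-\chi(u)|\le C\psi(|u|),\qquad \psi(zs)\le\max(1,z^2)\,\psi(s)\qquad(u\in\R,\ z,s\ge0);\label{eq:double}\\
&\psi(zs)\le C_\varepsilon\max(z^{\alpha-\varepsilon},z^{\alpha+\varepsilon})\,\psi(s)\qquad(0<\varepsilon<\alpha,\ 0<s\le1,\ z\ge0).\label{eq:potter}
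\end{align}
Here \eqref{eq:doa} is the generalized central limit theorem in terms of characteristic functions \citep[Section XVII.5]{feller}. It implies the first bound in \eqref{eq:double}, and the second is immediate. Finally, \eqref{eq:potter} is Potter's bound \citep[Theorem 1.5.6]{bgt}, which extends to $zs>1$ because $\psi$ is bounded.

Let $\Gamma$ be a measure on $\R^k$ with $\int|y|^\alpha\Gamma(\dd y)<\infty$. We denote by $\St_k(\alpha,\Gamma)$ the strictly stable law with characteristic function $e^{-\Psi_\Gamma}$, where
\[
\Psi_\Gamma(u)=\int\kappa(\ip uy)\,\Gamma(\dd y).
\]
For symmetric $w$, projecting $|y|^\alpha\Gamma(\dd y)$ on the unit sphere gives the usual spectral measure. If $\alpha<2$, the L\'evy measure $\nu_\Gamma$ of this law, on $\R^k\setminus\{0\}$, is
\begin{equation}\label{eq:levy}
\nu_\Gamma(g)=\alpha C_\alpha\int_{y\neq0}\int_0^\infty\big[p_+g(sy)+p_-g(-sy)\big]s^{-\alpha-1}\dd s\,\Gamma(\dd y).
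\end{equation}
See \citet{st} for background.

\section{Deep heavy-tailed networks}\label{sec:nets}

Fix an input dimension $I$ and a depth $D\ge2$. The weights $w^{(l)}_{i,j}$ are copies of $w$, the biases $b^{(l)}_i$ are copies of a random variable $b$, and all of them are independent. For $1\le l<D$, the width $n_l$ and the deterministic scaling $a_l>0$ depend on an index $n$. The only requirement on the widths is that each $n_l\to\infty$ as $n\to\infty$. For a Borel function $\phi:\R\to\R$, $x\in\R^I$ and $i\ge1$, let
\begin{equation}\label{eq:net}
\begin{gathered}
f^{(1)}_i(x)=\sum_{j=1}^I w^{(1)}_{i,j}x_j+b^{(1)}_i,\\
S^{(l+1)}_i(x)=\frac1{a_l}\sum_{j=1}^{n_l}w^{(l+1)}_{i,j}\phi\big(f^{(l)}_j(x)\big),\qquad
f^{(l+1)}_i(x)=S^{(l+1)}_i(x)+b^{(l+1)}_i .
\end{gathered}
\end{equation}
We state the limits for $S^{(l+1)}_i$. Those of $f^{(l+1)}_i$ follow by adding independent biases.

Given inputs $\X=(x^{(1)},\dots,x^{(k)})$, we write $f^{(l)}_i(\X)\in\R^k$ for the vector of values, $\boldsymbol x_j=(x_j^{(1)},\dots,x_j^{(k)})$ and $\one=(1,\dots,1)$. Activations act on vectors coordinatewise.

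For $\alpha<2$, we call $b$ \emph{light} if it is symmetric and $\E|b|^{\alpha'}<\infty$ for some $\alpha'>\alpha$. Zero and Gaussian biases are light. We call $b$ \emph{heavy} if it is symmetric and $\P(|b|>t)$ is regularly varying with index $-\alpha$. We put $\psi_b=0$ in the first case and $\psi_b(s)=c_\alpha\E\min(1,s^2b^2)$ in the second.

\section{Infinitely wide limits}\label{sec:limits}

The following criterion summarizes our results.

\begin{theorem}\label{thm:main}
Let $\alpha<2$ and $0<p_+<1$, and let $b$ be light. Let $\phi$ be continuous and suppose that, for some $\gamma>0$, the ratio $\phi(s)/|s|^\gamma$ has finite limits as $s\to\pm\infty$, not both zero. The following are equivalent:
\begin{itemize}
\item[a)] $\E|w|^{\alpha/\gamma}=\infty$;
\item[b)] for every depth and all widths there is a scaling under which, for each $l\ge2$, the finite-dimensional distributions of $(S^{(l)}_i)_{i\ge1}$ converge to those of iid $\alpha$-stable processes that are non-degenerate at every $x\ne0$.
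\end{itemize}
\end{theorem}

It follows from Theorems~\ref{thm:sub}, \ref{thm:lin} and~\ref{thm:nec}, each of which holds under weaker assumptions.

\subsection{Large width asymptotics: sub-linear activations}

\begin{theorem}\label{thm:sub}
Let $\alpha\in(0,2]$, let $\E|b|^{\alpha'}<\infty$ for all $\alpha'\in(0,\alpha)$, and let $|\phi(s)|\le C(1+|s|^\beta)$ for some $\beta\in(0,1)$. Assume that $\phi$ is continuous, or that $\phi$ is continuous almost everywhere and $b$ has a density. If $n_l\psi(1/a_l)\to v_l\in(0,\infty)$ for all $l<D$, then
\[
\big(S^{(l+1)}_i(\X)\big)_{i\ge1}\overset{w}{\longrightarrow}\bigotimes_{i\ge1}\St_k\big(\alpha,\,v_l\,q^{(l)}\circ\phi^{-1}\big).
\]
Here $q^{(1)}$ is the law of $f^{(1)}_1(\X)$, and $q^{(l+1)}$ is the convolution of $\St_k(\alpha,v_l\,q^{(l)}\circ\phi^{-1})$ with the law of $b\one$.
\end{theorem}

The proof is in SM~\ref{sm:sub}. If $w$ and $b$ are symmetric stable with scales $\sigma_w$ and $\sigma_b$, $n_l=n$ and $a_l=n^{1/\alpha}$, then $v_l=\sigma_w^\alpha$ and we recover the theorem of \citet{ffp20}.

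\subsection{Large width asymptotics: linear activations}

Let $\alpha<2$, and let $b$ be light or heavy. We say that $\phi$ is \emph{asymptotically linear} if it is locally bounded and $\phi(s)/s\to d_\pm\in\R$ as $s\to\pm\infty$. Examples are the ReLU, leaky ReLU, ELU, GELU, SiLU and softplus. Put $\phi_\infty(s)=d_+s$ for $s\ge0$ and $\phi_\infty(s)=d_-s$ for $s<0$. Then $\phi(hs)/h\to\phi_\infty(s)$ as $h\to\infty$, uniformly for bounded $s$.

The scaling comes from a recursion on deterministic functions. The function $G_{r,l}$ will describe the part of the tail of a unit of layer $l$ that originates from the input weights ($r=0$) or from the biases of layer $r$ ($1\le r\le l$). Set
\[
G_{0,1}(t)=\psi(1/t),\qquad G_{l,l}(t)=\psi_b(1/t),\qquad G_l=\sum_{r=0}^lG_{r,l}.
\]
Let $m_l$ solve $n_lG_l(m_l)=1$; it plays the role of the largest unit of layer $l$. For $0\le r\le l$ define
\begin{equation}\label{eq:J}
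J_{r,l}(A)=\alpha C_\alpha\, n_l\int_1^{m_l}\psi(h/A)\,G_{r,l}(h)\,\frac{\dd h}{h},\qquad
G_{r,l+1}(t)=J_{r,l}(a_lt),
\end{equation}
and $J_l=\sum_{r=0}^lJ_{r,l}$. All these objects depend on $n$. We call $a_l$ \emph{admissible} if $J_l(a_l)\to v_l$ for some $v_l\in(0,\infty)$.

The limit comes from a recursion on finitely supported measures on $\R^k$. Let
\[
\Gamma_{\X}=\sum_{j=1}^I\delta_{\boldsymbol x_j},\qquad \Gamma_b=\tfrac12(\delta_{\one}+\delta_{-\one}),\qquad
T\delta_y=p_+\delta_{\phi_\infty(y)}+p_-\delta_{\phi_\infty(-y)},
\]
and extend $T$ by linearity. For a sign sequence $\omega\in\{+,-\}^l$, put $p_\omega=p_{\omega_1}\cdots p_{\omega_l}$ and $\phi_\omega(s)=\phi_\infty(\omega_l\phi_\infty(\cdots\phi_\infty(\omega_1s)))$. Thus $T^l\delta_y=\sum_\omega p_\omega\delta_{\phi_\omega(y)}$.

\begin{theorem}\label{thm:lin}
Let $\alpha<2$ and $\E|w|^\alpha=\infty$. Let $b$ be light or heavy, and let $\phi$ be asymptotically linear.
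\begin{itemize}
\item[i)] For any $v_1,\dots,v_{D-1}>0$ and all large $n$, the equations $n_lG_l(m_l)=1$ and $J_l(a_l)=v_l$ can be solved successively. In particular, admissible scalings exist.
\item[ii)] Let $a_1,\dots,a_l$ be admissible, and let $J_{r,l}(a_l)\to\lambda_{r,l}$ for $0\le r\le l$. Then, for every $\X$,
\begin{equation}\label{eq:limit}
\big(S^{(l+1)}_i(\X)\big)_{i\ge1}\overset{w}{\longrightarrow}\bigotimes_{i\ge1}\St_k\Big(\alpha,\ \lambda_{0,l}\,T^l\Gamma_{\X}+\sum_{r=1}^l\lambda_{r,l}\,T^{l+1-r}\Gamma_b\Big).
\end{equation}
\item[iii)] Suppose in addition that $\phi$ is Lipschitz. For every ball $\mathcal U\subset\R^I$ and every $\eta\in(0,1)$, the sequence $(S^{(l+1)}_i)_{i\ge1}$ converges weakly in $C^\eta(\overline{\mathcal U})^{\mathbb N}$ to iid copies of
\begin{equation}\label{eq:Z}
Z^{(l+1)}(x)=\zeta_0+\lambda_{0,l}^{1/\alpha}\sum_{j=1}^I\sum_{\omega\in\{+,-\}^l}p_\omega^{1/\alpha}\,\zeta_{j,\omega}\,\phi_\omega(x_j).
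\end{equation}
Here the $\zeta$'s are independent, each $\zeta_{j,\omega}$ has characteristic function $e^{-\kappa}$, and $\zeta_0\sim\St_1(\alpha,\sum_{r=1}^l\lambda_{r,l}T^{l+1-r}\Gamma_b)$.
\end{itemize}
\end{theorem}

For light biases the limits in ii) always exist: $\lambda_{0,l}=v_l$, the others vanish, and $\zeta_0=0$. The process $Z^{(l+1)}$ then depends on $w$ only through $\alpha$ and $p_+$, and it does not depend on how the widths grow. For heavy biases the numbers $J_{r,l}(a_l)$ are bounded, so the theorem describes all subsequential limits. For the ReLU, \eqref{eq:Z} reads
\begin{equation}\label{eq:relu}
Z^{(l+1)}(x)=\zeta_0+\big(\lambda_{0,l}\,p_+^{l-1}\big)^{1/\alpha}\sum_{j=1}^I\Big(p_+^{1/\alpha}\zeta_j\max(x_j,0)+p_-^{1/\alpha}\zeta'_j\max(-x_j,0)\Big).
\end{equation}

The scaling can be computed in the usual examples. Part i) below covers Student and Pareto tails.

\begin{corollary}\label{cor:scal}
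Assume the setting of Theorem~\ref{thm:lin}.
\begin{itemize}
\item[i)] Let $\P(|w|>t)\sim C_\alpha\sigma_w^\alpha t^{-\alpha}$. Let $\P(|b|>t)\sim C_\alpha\sigma_b^\alpha t^{-\alpha}$, or let $b$ be light and $\sigma_b=0$. Then $a_l=(n_l\log n_l)^{1/\alpha}$ is admissible, with $\lambda_{0,l}=\sigma_w^\alpha(C_\alpha\sigma_w^\alpha)^l$ and $\lambda_{r,l}=\sigma_b^\alpha(C_\alpha\sigma_w^\alpha)^{l+1-r}$ for $r\ge1$.
\item[ii)] Let $\P(|w|>t)\asymp t^{-\alpha}(\log t)^\rho$ with $\rho>-1$, let $b$ be light and $n_l=n$. Admissible scalings satisfy $a_1^\alpha\asymp n(\log n)^{2\rho+1}$, and $a_l^\alpha\asymp n(\log n)^{\rho+1}$ for $l\ge2$.
\end{itemize}
\end{corollary}

We outline the proof of Theorem~\ref{thm:lin}, which is given in SM~\ref{sm:lin} and SM~\ref{sm:fun}. It is an induction over the layers on the tail of the conditional law $\mu_l$ of a unit. The hypothesis is that, at every large scale $t$, the random function $1-\hat\mu_l(u/t)$ equals a deterministic combination of stable exponents, with coefficients $G_{r,l}(t)$, up to an error $o(G_l(t))$. There are four lemmas:
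\begin{itemize}
\item[L1)] the condition $\E|w|^\alpha=\infty$ forces $a_l/m_l\to\infty$, and units of order $1$ or of order $m_l$ make a negligible contribution to \eqref{eq:J};
\item[L2)] units much larger than $m_l$ can be discarded, and afterwards the tails in layer $l$ are $O(G_l)$, also in Sobolev norms;
\item[L3)] the induction hypothesis determines $\mu_l$ on each large shell $\{h<|y|\le eh\}$;
\item[L4)] adding up the shells gives a law of large numbers for the next layer, at every scale $A\ge a_l$.
\end{itemize}
Taking $A=a_l$ in L4) gives \eqref{eq:limit}. Taking $A=a_lt$ with $t\to\infty$ gives the next induction hypothesis.

\subsection{Necessity of the moment condition}

\begin{theorem}\label{thm:nec}
Let $\alpha<2$, $0<p_+<1$, $n_1=n$ and $x\ne0$, and let $b$ have any law. Suppose that $|\phi(s)|\ge c|s|^\gamma$ on a half-line, for some $c,\gamma>0$, and that $\E|w|^{\alpha/\gamma}<\infty$. Then there is no scaling $a_1$ under which $(S^{(2)}_1(x),S^{(2)}_2(x))$ converges in law to a pair of independent non-degenerate random variables.
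\end{theorem}

The reason is that the largest hidden units remain visible in all the outputs at once. In the logarithmic family their contribution can be computed.

\begin{proposition}\label{prop:dep}
Let $\alpha<2$ and $\P(|w|>t)\asymp t^{-\alpha}(\log t)^\rho$ with $\rho<-1$. Let $b$ be light, let $\phi$ be asymptotically linear, and let $n_1\psi(1/a_1)\to1$. For $u_1,\dots,u_d\in\R^k$, the expectation $\E\exp\{\ii\sum_{i\le d}\ip{u_i}{S_i^{(2)}(\X)}\}$ converges to
\[
\exp\bigg\{-\sum_{i=1}^d\E\,\kappa\big(\ip{u_i}{\phi(f^{(1)}_1(\X))}\big)-\int\Big[1-\prod_{i=1}^d\chi\big(\ip{u_i}{\phi_\infty(y)}\big)\Big]\nu_{\Gamma_{\X}}(\dd y)\bigg\}.
\]
\end{proposition}

The first term is the one that appears in Theorem~\ref{thm:sub}. The second couples the units, and it involves the whole law of the output weights. Both results are proved in SM~\ref{sm:nec}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
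Theorem~\ref{thm:nec} shows that b) implies a). Assume a), so that $\gamma\le1$, and let $x\ne0$.

If $\gamma=1$, apply Theorem~\ref{thm:lin}. For each $s\ne0$, at least one of $\phi_\infty(\pm s)$ is nonzero. Since $p_\pm>0$, the measure $T^l\Gamma_{\X}$ with $\X=(x)$ is not concentrated at $0$, and the limit is non-degenerate.

If $\gamma<1$, apply Theorem~\ref{thm:sub} with $n_l\psi(1/a_l)=1$. As $\phi\ne0$ on a half-line, the limit in layer $l+1$ is non-degenerate when the support of $q^{(l)}$ is unbounded on both sides. This holds for $l=1$. It passes from $l$ to $l+1$, because the L\'evy measure \eqref{eq:levy} of the limit then charges both half-lines.
\end{proof}

\section{Related work}\label{sec:related}

Stable limits of shallow NNs go back to \citet{neal} and \citet{der}. The deep case, with symmetric stable parameters and sub-linear activations, is due to \citet{ffp20}; \citet{ffp23} give a revised proof and convergence rates. We take from them the idea of an induction on the conditional law of a unit.

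The closest work on universality is \citet{jung}. It treats symmetric weights in a domain of attraction, with an index that may change across layers, and stable biases. The activation is bounded, or unbounded subject to uniform integrability conditions, and the scaling is that of a sum of iid weights. Theorem~\ref{thm:sub} is a variant of their result with skewed weights and general biases, which we include to complete the criterion. Their limiting scale involves $\int|\phi|^\alpha\dd q^{(l)}$. For the ReLU this is infinite when $q^{(l)}$ is $\alpha$-stable with $\alpha<2$, so the setting of Theorem~\ref{thm:lin} lies outside their theorem.

Linear activations have been studied for exactly stable weights. \citet{ffp24} found the scaling $(n\log n)^{1/\alpha}$ and the limit for the ReLU with one hidden layer; Corollary~\ref{cor:scal}~i) reduces to their result in that case. \citet{bordino} consider linear and super-linear activations for one unit and one input, with the widths growing one layer at a time. \citet{soto} proves functional convergence in fractional Sobolev spaces, for stable weights and sub-linear activations. For light-tailed weights, Gaussian universality is proved by \citet{hanin} and quantified by \citet{celli} and \citet{giovagnini}. Dependent units at infinite width appear in \citet{lee23}, where the weights are themselves dependent; in Theorem~\ref{thm:nec} they are iid. To our knowledge, the criterion \eqref{eq:criterion}, the scaling \eqref{eq:J} and the universality of the limit for linear activations are new.

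Several tools come from the theory of heavy tails. Products of regularly varying variables are studied by \citet{breiman} and \citet{cline}. The distinction between finite and infinite $\E|w|^\alpha$ plays a similar role for sample covariances of moving averages \citep{dr}. Lemma~\ref{lem:rudin} adapts the method of \citet{rudin} and \citet{fk} for lower limits of convolution tails. Inequality \eqref{eq:type} is a standard truncation argument in Banach spaces of type 2 \citep{lt}.

\section{Future applications}\label{sec:appl}

\subsection{Bayesian inference}
By Theorem~\ref{thm:lin}~iii), posteriors converge weakly for every likelihood that is positive, bounded and continuous in the uniform norm. The limiting prior \eqref{eq:Z} is finite-dimensional and additive in the input coordinates. Thus, when $\E|w|^\alpha=\infty$, the limit of a ReLU NN has no interactions between coordinates, at any depth. The first term in Proposition~\ref{prop:dep} suggests that slightly lighter tails can restore them.

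\subsection{Neural tangent kernel}
For shallow ReLU NNs with stable weights, \citet{ffp24} obtain a random tangent kernel. We do not know whether, in deep NNs, its universality is also governed by \eqref{eq:criterion}.

\subsection{Information propagation}
In the setting of Corollary~\ref{cor:scal}~i), each ReLU layer multiplies the $\alpha$-th power of the scale of the input-dependent part of \eqref{eq:relu} by $p_+C_\alpha\sigma_w^\alpha$. The signal is therefore preserved exactly when this factor equals one. For general tails, light biases and $p_+>0$, the corresponding initialization is $J_l(a_l)=p_+^{1-l}$.

\section{Conclusions}\label{sec:concl}

For activations of power growth, a single moment of the weights decides whether a wide deep heavy-tailed NN has independent stable units. For the ReLU this condition cuts through the domain of attraction. Where it holds, the form of the limit is universal but the scaling is not.

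Some cases remain open. When $\E|w|^\alpha<\infty$, we identified the dependent limit only for one hidden layer and logarithmic tails. We did not treat skewed weights with $\alpha=1$, linear activations with $\alpha=2$ and infinite variance, or activations with intermediate growth such as $|s|/\log|s|$. We also give no rates of convergence.

\clearpage
\appendix
\begin{center}{\Large\bf Supplementary Material}\end{center}

Constants $C$ and $c$ may change from line to line, but they never depend on $n$, $t$, $h$ or $A$. Bounds are claimed for all large $n$. A limit ``as $n,t\to\infty$'' is taken as $\min(n,t)\to\infty$.

\section{Large width asymptotics: sub-linear activations}\label{sm:sub}

\subsection{Two tools}

Let $z$ and $z_j$ be complex numbers with $\operatorname{Re}z\ge0$ and $|1-z_j|\le1$. Then $|1-e^{-z}-z|\le|z|^2$. Comparing products factor by factor, and using that $e^{-z}$ is $1$-Lipschitz on the right half-plane, we get
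\begin{equation}\label{eq:prod}
\Big|1-\prod_j(1-z_j)\Big|\le\sum_j|z_j|,\qquad
\Big|\prod_j(1-z_j)-e^{-z}\Big|\le\Big|\sum_jz_j-z\Big|+\sum_j|z_j|^2 .
\end{equation}
We also need a form of L\'evy's continuity theorem.

\begin{lemma}\label{lem:levy}
Let $\pi_n$ be random finite measures on $\R^k$, and let $\pi$ be a deterministic finite measure. If $\E|\hat\pi_n(u)-\hat\pi(u)|\to0$ for every $u$, then $\E|\pi_n(g)-\pi(g)|\to0$ for every bounded Borel $g$ that is continuous $\pi$-almost everywhere.
\end{lemma}

\begin{proof}
The case $u=0$ says that the total masses converge in $L^1$. Hence $\E|\hat\pi_n(u)-\hat\pi(u)|$ is bounded in $u$ and $n$, and its integral against a Gaussian density tends to $0$. So every subsequence has a further subsequence along which, almost surely, the masses converge and $\hat\pi_n\to\hat\pi$ Lebesgue-almost everywhere. By Fourier inversion and dominated convergence, the integrals of smooth compactly supported functions converge along it. Since the masses converge too, $\pi_n\to\pi$ weakly along it. Thus $\pi_n(g)\to\pi(g)$ in probability. The bound $|\pi_n(g)|\le\pi_n(\R^k)\sup|g|$ gives uniform integrability.
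\end{proof}

\subsection{Proof of Theorem~\ref{thm:sub}}

Given the parameters of the layers below $l$, the vectors $Y_j=f^{(l)}_j(\X)$ are iid, with a random law $\mu_l$. We prove by induction that:
\begin{itemize}
\item[a)] $\E|\hat\mu_l(u)-\hat q^{(l)}(u)|\to0$ for every $u$;
\item[b)] $\limsup_n\E|Y_1|^{\alpha'}<\infty$ for every $\alpha'\in(0,\alpha)$.
\end{itemize}
Both hold for $l=1$. Assume them for $l$, and write $N=n_l$, $a=a_l$ and $z_j=1-\chi(\ip u{\phi(Y_j)}/a)$. Given the first $l$ layers, the characteristic function of $S^{(l+1)}_i(\X)$ at $u$ is $\prod_{j\le N}(1-z_j)$.

Take $\varepsilon\in(0,\alpha)$ with $\beta(\alpha+2\varepsilon)<\alpha$. By b), $\E|\phi(Y_1)|^{\alpha+2\varepsilon}$ is bounded. Since $a\to\infty$, \eqref{eq:double} and \eqref{eq:potter} give
\begin{equation}\label{eq:ui}
N|z_1|\le C\max(|u|^{\alpha-\varepsilon},|u|^{\alpha+\varepsilon})\big(1+|\phi(Y_1)|^{\alpha+\varepsilon}\big).
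\end{equation}
By \eqref{eq:prod}, the characteristic function of $S_1^{(l+1)}(\X)$ is within $C|u|^{\alpha-\varepsilon}$ of $1$ for $|u|\le1$. The truncation inequality for characteristic functions gives $\P(|S_1^{(l+1)}(\X)|>t)\le Ct^{-\alpha+\varepsilon}$. As $\varepsilon$ is arbitrarily small, b) holds for $l+1$.

Fix $u$ and let $g(y)=\kappa(\ip u{\phi(y)})$. By \eqref{eq:doa} and the tightness of $Y_1$, we have $Nz_1-v_lg(Y_1)\to0$ in probability. Both terms are uniformly integrable, the first by \eqref{eq:ui}. Since also $|z_1|\le2$ and $z_1\to0$ in probability,
\[
\E\Big|\sum_{j\le N}z_j-\frac{v_l}N\sum_{j\le N}g(Y_j)\Big|\to0,\qquad \E\sum_{j\le N}|z_j|^2\to0 .
\]
The function $g_M=g\min(1,M/|g|)$ is bounded by $M$. It is continuous $q^{(l)}$-almost everywhere, because the marginals of $q^{(l)}$ have densities whenever $b$ has one. By conditional independence, $N^{-1}\sum_jg_M(Y_j)-\mu_l(g_M)$ has second moment at most $M^2/N$. By Lemma~\ref{lem:levy}, $\mu_l(g_M)\to q^{(l)}(g_M)$ in $L^1$. Now let $M\to\infty$, using the uniform integrability of $g(Y_1)$ and $q^{(l)}(|g|)<\infty$. We get $\sum_jz_j\to v_lq^{(l)}(g)$ in $L^1$.

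By \eqref{eq:prod}, $\prod_j(1-z_j)\to\exp\{-v_lq^{(l)}(g)\}$ in $L^1$. This gives a) for $l+1$. The joint characteristic function of finitely many $S^{(l+1)}_i(\X)$ is the expectation of a product of such bounded factors. Each has a deterministic limit, and the theorem follows.\qed

\section{Large width asymptotics: linear activations}\label{sm:lin}

We work under the assumptions of Theorem~\ref{thm:lin}. Let $(E,\|\cdot\|)$ be one of two spaces. The first is $\R^k$, in which case units are evaluated at $\X$. The second, used only for Lipschitz $\phi$, is the Sobolev space $W^{1,\tau}(\mathcal U)$ with $2\le\tau<\infty$. In both cases
\[
\|\phi(y)\|\le C(1+\|y\|).
\]
Both spaces embed isomorphically in an $L^\tau$ space, so they have type 2. This means that $\E\|\sum_jV_j\|^2\le C\sum_j\E\|V_j\|^2$ for independent centered $E$-valued $V_j$ \citep[Section 9.2]{lt}.

Given constants $K_1,\dots,K_{D-1}\ge e$, the \emph{truncated NN} $(\tilde f,\tilde S)$ is defined as in \eqref{eq:net}, with $\phi(f_j^{(l)})$ replaced by
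\[
\phi(\tilde f^{(l)}_j)\,\ind{\|\tilde f^{(l)}_j\|\le K_lm_l}.
\]
When $E=\R^k$, let $\mu_l$ be the conditional law of $\tilde f^{(l)}_1$ given the parameters of the layers below $l$. Given these parameters, the $\tilde f^{(l)}_j$ are iid with law $\mu_l$.

Put $\Gamma_{0,l}=T^{l-1}\Gamma_{\X}$ and $\Gamma_{r,l}=T^{l-r}\Gamma_b$ for $1\le r\le l$. Write $\Psi_{r,l}$ and $\nu_{r,l}$ for the corresponding exponents and L\'evy measures. The induction hypothesis $(H_l)$ consists of
\begin{align}
&\E\Big|1-\hat\mu_l(u/t)-\sum_{r=0}^lG_{r,l}(t)\Psi_{r,l}(u)\Big|=o(G_l(t))\quad\text{as }n,t\to\infty,\text{ for each }u;\label{eq:H1}\\
&\E|1-\hat\mu_l(u/t)|\le CG_l(t)\quad\text{for }t\ge1,\text{ uniformly for bounded }u.\label{eq:H2}
\end{align}
We prove the following lemmas. In L2)--L4) the scalings are admissible.

\begin{itemize}
\item[L1)] Let $a_1,\dots,a_{l-1}$ be admissible.
\begin{itemize}
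\item[a)] $G_l$ is continuous, nonincreasing and vanishes at infinity. For each $s>0$, $G_l(st)/G_l(t)\to s^{-\alpha}$ as $n,t\to\infty$. For each $\varepsilon>0$, $G_l(t)\ge c_\varepsilon t^{-\alpha-\varepsilon}$ for $t\ge1$. As $n\to\infty$, $G_l$ converges pointwise to a finite positive function $G_l^\infty$, which vanishes at infinity and satisfies $\int_1^\infty t^{\alpha-1}G^\infty_l(t)\dd t=\infty$.
\item[b)] For $l<D$, $m_l$ exists for large $n$ and tends to infinity. For each $v>0$ the equation $J_l(a_l)=v$ is solvable for large $n$. Every admissible $a_l$ satisfies $a_l/m_l\to\infty$.
\item[c)] If $a_l$ is admissible, then $n_l\psi(1/A)+\psi(m_l/A)=o(J_l(A))$, uniformly in $A\ge a_l$.
\end{itemize}
\item[L2)] Let $R_l=\|\tilde f^{(l)}_1\|$. Then
\begin{align}
\P(R_l>t)&\le CG_l(t)&&(t\ge1),\label{eq:tail}\\
n_l\,\E\big[\psi((1+R_l)/A);\,R_l\le K_lm_l\big]&\le CJ_l(A)&&(A\ge a_l,\ l<D).\label{eq:upper}
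\end{align}
For each $\delta>0$, the $K_l$ can be chosen so that the truncated and the original NN coincide with probability at least $1-\delta$, for all large $n$.
\item[L3)] Assume $(H_l)$. Let $g$ be bounded and Borel, zero near the origin, and continuous almost everywhere for each $\nu_{r,l}$. Then, as $n,t\to\infty$,
\[
\E\Big|\int g(y/t)\,\mu_l(\dd y)-\sum_{r=0}^lG_{r,l}(t)\,\nu_{r,l}(g)\Big|=o(G_l(t)).
\]
\item[L4)] Assume $(H_l)$, with $l<D$, and fix $u\in\R^k$. For $A\ge a_l$ let
\[
\xi(y)=\big[1-\chi(\ip u{\phi(y)}/A)\big]\ind{|y|\le K_lm_l},\qquad z_j=\xi(\tilde f^{(l)}_j).
\]
Then, uniformly in $A\ge a_l$,
\[
\E\Big|\sum_{j=1}^{n_l}z_j-\sum_{r=0}^lJ_{r,l}(A)\Psi_{r,l+1}(u)\Big|+\E\sum_{j=1}^{n_l}|z_j|^2=o(J_l(A)).
\]
Moreover $\E\sum_{j\le n_l}|z_j|\le CJ_l(A)$, uniformly for bounded $u$.
\end{itemize}
By L1a) and monotonicity, $G_l$ is bounded on $[1,\infty)$ uniformly in large $n$, and $G_l(t)\to0$ as $n,t\to\infty$. Below we write $N,m,a,K$ for $n_l,m_l,a_l,K_l$.

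\subsection{Proof of L1)}

For $l=1$, the function $G_1$ does not depend on $n$, and a) follows from regular variation and \eqref{eq:moment}. Assume a) for some $l<D$. We derive b) and c) for $l$, and then a) for $l+1$.

For fixed $t$ we have $NG_l(t)\to\infty$. Hence $m$ exists and $m\to\infty$. Substituting $h=sm$ in \eqref{eq:J} gives
\begin{equation}\label{eq:Jsub}
J_l(A)=\alpha C_\alpha\int_{1/m}^1\psi(sm/A)\,\frac{G_l(sm)}{G_l(m)}\,\frac{\dd s}s .
\end{equation}
For every constant $M>0$, Fatou's lemma and \eqref{eq:moment} yield
\[
\liminf_nJ_l(Mm)\ge\alpha C_\alpha\int_0^1\psi(s/M)s^{-\alpha-1}\dd s=\infty .
\]
Since $J_l$ is continuous, nonincreasing and vanishes at infinity, b) follows.

For c), take any sequence $A\ge a$, so that $m/A\to0$. After division by $\psi(m/A)$, the integrand in \eqref{eq:Jsub} converges to $s^\alpha s^{-\alpha}s^{-1}=s^{-1}$. By Fatou's lemma, $J_l(A)/\psi(m/A)\to\infty$. In the same way, \eqref{eq:J} gives
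\[
\liminf_n\frac{J_l(A)}{N\psi(1/A)}\ge\alpha C_\alpha\int_1^\infty h^{\alpha-1}G^\infty_l(h)\,\dd h=\infty .
\]

Finally, $G_{l+1}(t)=J_l(at)+\psi_b(1/t)$ is continuous, nonincreasing and vanishes at infinity. For $t\ge1$, the arguments of $\psi$ in $J_l(at)$ are at most $m/a$, which tends to $0$. So, for each $s>0$, regular variation of $\psi$ gives
\[
\sup_{t\ge1}\Big|\frac{J_l(ast)}{J_l(at)}-s^{-\alpha}\Big|\to0 .
\]
This proves the ratio limit for $G_{l+1}$, and shows that $G^\infty_{l+1}(t)=v_lt^{-\alpha}+\psi_b(1/t)$. By \eqref{eq:potter}, $J_l(a)\le C_\varepsilon t^{\alpha+\varepsilon}J_l(at)$ for $t\ge1$, which gives the lower bound.

\subsection{Proof of L2)}

We first show that, for iid copies $w_j$ of $w$, finitely many $y_j\in E$ and $t>0$,
\begin{equation}\label{eq:type}
\P\Big(\Big\|\sum_jw_jy_j\Big\|>t\Big)\le C\sum_j\psi(\|y_j\|/t).
\end{equation}
By homogeneity let $t=1$. Put $s_j=\|y_j\|$ and $\Sigma=\sum_j\psi(s_j)$; we may assume $\Sigma\le1$. Let $w_j'=w_j\ind{s_j|w_j|\le1}$. The definition of $\psi$ gives
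\[
\P(w'_j\ne w_j)+s_j^2\,\E (w_j')^2\le C\psi(s_j).
\]
Since $|\sin z-z\ind{|z|\le1}|\le\min(1,z^2)$ for real $z$, \eqref{eq:double} gives
\[
s_j|\E w_j'|\le|\operatorname{Im}\chi(s_j)|+C\psi(s_j)\le C\psi(s_j).
\]
The type 2 inequality now yields $\E\|\sum_jw_j'y_j\|^2\le C(\Sigma+\Sigma^2)\le C\Sigma$. Then \eqref{eq:type} follows from a union bound and Chebyshev's inequality.

Next, $\P(|b|>ct)\le CG_l(t)$ for $t\ge1$, every $l$ and every fixed $c>0$. For heavy $b$ this follows from the definition of $\psi_b$. For light $b$ it follows from Markov's inequality and the lower bound in L1a). Together with \eqref{eq:type}, this proves \eqref{eq:tail} for $l=1$.

Assume \eqref{eq:tail} for $l$. By \eqref{eq:double}, the event $\{R_l\le e\}$ contributes at most $CN\psi(1/A)$ to the left side of \eqref{eq:upper}. The event $\{m<R_l\le Km\}$ contributes at most $C\psi(m/A)NG_l(m)=C\psi(m/A)$. Both are $o(J_l(A))$ by L1c). On $\{e<R_l\le m\}$ we have
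\[
\int_1^m\ind{h<R_l\le eh}\,\frac{\dd h}h=1,
\]
so this event contributes at most $CN\int_1^m\psi(h/A)\P(R_l>h)\,\dd h/h\le CJ_l(A)$. This proves \eqref{eq:upper}.

Apply \eqref{eq:type} conditionally on the first $l$ layers, and then use \eqref{eq:double} and \eqref{eq:upper}. For $t\ge1$,
\[
\P\big(\|\tilde S^{(l+1)}_1\|>t/2\big)\le CN\,\E\big[\psi((1+R_l)/(at));\,R_l\le Km\big]\le CJ_l(at)\le CG_{l+1}(t).
\]
Adding the bias gives \eqref{eq:tail} for $l+1$.

The variable $R_l$ does not depend on $K_l,\dots,K_{D-1}$, so neither does the constant in \eqref{eq:tail}. The probability that one of the first $n_l$ units of layer $l$ is truncated is at most $Cn_lG_l(K_lm_l)$, which tends to $CK_l^{-\alpha}$. Choose $K_1,K_2,\dots$ successively so that each of these limits is less than $\delta/D$. If none of these units is truncated, the two NNs coincide.

\subsection{Proof of L3)}

It is enough to consider sequences $n,t\to\infty$ along which $G_{r,l}(t)/G_l(t)$ converges, say to $\theta_r$, for every $r$. Put $\Psi=\sum_r\theta_r\Psi_{r,l}$, $\nu=\sum_r\theta_r\nu_{r,l}$ and
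\[
\Phi_n(u)=\frac{1-\hat\mu_l(u/t)}{G_l(t)} .
\]
Let $V$ be uniform on $[-1,1]^k$, let $\E_V$ denote integration over $V$ only, and set $\Delta(y)=1-\E_Ve^{\ii\ip Vy}$. This function is real, continuous and comparable to $\min(1,|y|^2)$. Define finite measures $\pi_n$ and $\pi$ by
\[
\pi_n(F)=\frac1{G_l(t)}\int F(y/t)\Delta(y/t)\,\mu_l(\dd y),\qquad \pi(F)=\nu(F\Delta).
\]
Their Fourier transforms are
\[
\hat\pi_n(u)=\E_V\Phi_n(u+V)-\Phi_n(u),\qquad\hat\pi(u)=\E_V\Psi(u+V)-\Psi(u).
\]
The second identity comes from the L\'evy--Khintchine formula, whose linear terms cancel because $V$ is centered. By \eqref{eq:H1}, \eqref{eq:H2} and dominated convergence in $V$, we have $\E|\hat\pi_n(u)-\hat\pi(u)|\to0$ for each $u$. Lemma~\ref{lem:levy}, applied to the bounded function $g/\Delta$, gives the claim.

\subsection{Proof of L4)}

By \eqref{eq:double}, uniformly for bounded $u$,
\[
|\xi(y)|\le C\psi((1+|y|)/A)\,\ind{|y|\le Km}\le C\psi(m/A).
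\]
So \eqref{eq:upper} gives $N\E|z_1|\le CJ_l(A)$, and then L1c) gives
\[
N\E|z_1|^2\le C\psi(m/A)J_l(A)=o(J_l(A)^2).
\]
This is also $o(J_l(A))$, because $J_l(A)\le J_l(a)\le C$. By conditional independence,
\begin{equation}\label{eq:fluct}
\E\Big|\sum_{j\le N}z_j-N\mu_l(\xi)\Big|\le\big(N\E|z_1|^2\big)^{1/2}=o(J_l(A)).
\end{equation}

It remains to evaluate $N\mu_l(\xi)$. Let $\mathcal R=\{y:1<|y|\le e\}$ and fix $M\ge1$. The function $y\mapsto\int_M^m\ind{y\in h\mathcal R}\,\dd h/h$ takes values in $[0,1]$, and it equals $1$ for $eM\le|y|\le m$. By \eqref{eq:tail} and L1c),
\begin{equation}\label{eq:shells}
N\,\E\Big|\mu_l(\xi)-\int_M^m\Big(\int_{h\mathcal R}\xi\,\dd\mu_l\Big)\frac{\dd h}h\Big|
\le C_MN\psi(1/A)+C\psi(m/A)\,N\P(R_l>m)=o(J_l(A)).
\end{equation}

Let $g(y)=\kappa(\ip u{\phi_\infty(y)})\ind{y\in\mathcal R}$. By \eqref{eq:levy}, spheres centered at the origin are null for each $\nu_{r,l}$, so L3) applies to $g$. The function $\kappa(\ip u{\phi_\infty(\cdot)})$ is positively homogeneous of degree $\alpha$, and $\int_0^\infty\ind{sy\in\mathcal R}\,\dd s/s=1$ for $y\ne0$. Hence
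\[
\nu_{r,l}(g)=\alpha C_\alpha\int\big[p_+\kappa(\ip u{\phi_\infty(y)})+p_-\kappa(\ip u{\phi_\infty(-y)})\big]\Gamma_{r,l}(\dd y)=\alpha C_\alpha\Psi_{r,l+1}(u).
\]

Fix $\varepsilon>0$. If $h\le m$ and $y\in\mathcal R$, then $|hy|\le Km$, and so
\[
\xi(hy)=1-\chi\Big(\frac hA\,\ip u{\phi(hy)/h}\Big).
\]
Here $h/A\le m/a\to0$, and $\phi(hy)/h\to\phi_\infty(y)$ uniformly on $\mathcal R$ as $h\to\infty$. By \eqref{eq:doa}, for $M$ and $n$ large enough,
\[
|\xi(hy)-\psi(h/A)g(y)|\le\varepsilon\,\psi(h/A)\qquad(y\in\mathcal R,\ M\le h\le m,\ A\ge a).
\]
Enlarge $M$ and $n$ so that the error in L3) is at most $\varepsilon G_l(h)$ at every scale $h\ge M$. Using also $\E\mu_l(h\mathcal R)\le CG_l(h)$, we obtain for $M\le h\le m$
\[
\E\Big|\int_{h\mathcal R}\xi\,\dd\mu_l-\alpha C_\alpha\,\psi(h/A)\sum_{r=0}^lG_{r,l}(h)\Psi_{r,l+1}(u)\Big|\le C\varepsilon\,\psi(h/A)G_l(h),
\]
where $C$ does not depend on $\varepsilon$ or $M$. Integrate this against $N\,\dd h/h$ over $[M,m]$. The right side gives at most $C\varepsilon J_l(A)$. The missing range $[1,M]$ contributes at most $C_MN\psi(1/A)=o(J_l(A))$ to each $J_{r,l}(A)$. Together with \eqref{eq:fluct} and \eqref{eq:shells}, this bounds the first expectation in L4) by $(C\varepsilon+o(1))J_l(A)$, uniformly in $A\ge a$. Since $\varepsilon$ is arbitrary, L4) follows.

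\subsection{Combining L1)--L4)}

Part i) of Theorem~\ref{thm:lin} is L1b). We now prove $(H_l)$ for all $l$.

Let $z_0=1-\E e^{\ii b\ip u\one/t}$. For every $l$,
\begin{equation}\label{eq:bias}
z_0=G_{l,l}(t)\Psi_{l,l}(u)+o(G_l(t))\quad\text{as }n,t\to\infty,\qquad |z_0|\le CG_l(t)\quad\text{for }t\ge1,
\end{equation}
uniformly for bounded $u$. For heavy $b$ this is \eqref{eq:doa} and \eqref{eq:double} applied to $b$, since $\Psi_{l,l}(u)=|\ip u\one|^\alpha$. For light $b$, symmetry gives $|z_0|\le Ct^{-\alpha'}$ for some $\alpha'\in(\alpha,2]$, and we use the lower bound in L1a).

We have $\hat\mu_1(u/t)=(1-z_0)\prod_{j\le I}\chi(\ip u{\boldsymbol x_j}/t)$, and each factor is $1+O(G_1(t))$. Expanding the product, $(H_1)$ follows from \eqref{eq:doa}, \eqref{eq:double} and \eqref{eq:bias}.

Assume $(H_l)$ and take $A=at$ in L4), with $t\ge1$. Then
\[
\hat\mu_{l+1}(u/t)=\prod_{j=0}^N(1-z_j),\qquad J_{r,l}(A)=G_{r,l+1}(t)\quad(0\le r\le l).
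\]
The first bound in \eqref{eq:prod}, with L4) and \eqref{eq:bias}, gives \eqref{eq:H2} for $l+1$. Let $z=\sum_{r=0}^{l+1}G_{r,l+1}(t)\Psi_{r,l+1}(u)$. Then $\operatorname{Re}z\ge0$ and $|z|\le CG_{l+1}(t)$, which tends to $0$ as $n,t\to\infty$. The second bound in \eqref{eq:prod}, with L4) and \eqref{eq:bias}, gives
\[
\E|\hat\mu_{l+1}(u/t)-e^{-z}|=o(G_{l+1}(t)).
\]
Since $|1-e^{-z}-z|\le|z|^2$, we obtain \eqref{eq:H1} for $l+1$.

Now take $A=a$ in L4). Given the first $l$ layers, the vectors $\tilde S^{(l+1)}_i$ are iid, with characteristic function $\prod_{j=1}^N(1-z_j)$. By \eqref{eq:prod}, this converges in $L^1$ to $\exp\{-\sum_{r=0}^l\lambda_{r,l}\Psi_{r,l+1}(u)\}$. Therefore, for $u_1,\dots,u_d\in\R^k$,
\[
\E\exp\Big\{\ii\sum_{i=1}^d\ip{u_i}{\tilde S^{(l+1)}_i}\Big\}\to\prod_{i=1}^d\exp\Big\{-\sum_{r=0}^l\lambda_{r,l}\Psi_{r,l+1}(u_i)\Big\}.
\]
The limit does not depend on the truncation constants. By L2), they can be chosen so that the left side is eventually within $2\delta$ of its analogue for the original NN. Letting $\delta\to0$ proves part ii).\qed

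\section{Functional convergence and explicit scalings}\label{sm:fun}

\subsection{Proof of Theorem~\ref{thm:lin} iii)}

The vector $Z^{(l+1)}(\X)$ has the stable law in \eqref{eq:limit}. Indeed $T^l\Gamma_{\X}=\sum_{j,\omega}p_\omega\delta_{\phi_\omega(\boldsymbol x_j)}$, and each $T^{l+1-r}\Gamma_b$ is carried by multiples of $\one$. So the finite-dimensional distributions converge, and it suffices to prove tightness for each $i$.

Choose $\tau\ge2$ with $1-I/\tau>\eta$, and apply L2) with $E=W^{1,\tau}(\mathcal U)$. For each $\delta>0$,
\[
\limsup_n\P\big(\|f^{(l+1)}_i\|>t\big)\le\delta+C_\delta\,G^\infty_{l+1}(t)\qquad(t\ge1).
\]
Thus $f^{(l+1)}_i$, and hence $S^{(l+1)}_i$, is bounded in probability in $W^{1,\tau}(\mathcal U)$. By Morrey's inequality this space embeds continuously in $C^{1-I/\tau}(\overline{\mathcal U})$, and so compactly in $C^\eta(\overline{\mathcal U})$. This gives tightness. All the laws involved live on the closure of $W^{1,\tau}(\mathcal U)$ in $C^\eta(\overline{\mathcal U})$. That space is separable, so finite-dimensional distributions identify the limit.\qed

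\subsection{Proof of Corollary~\ref{cor:scal}}

i) Here $\psi(s)\sim\sigma_w^\alpha s^\alpha$. We show by induction that $t^\alpha G_{r,l}(t)$ has a limit $g_{r,l}$ as $n,t\to\infty$, with $g_{0,l}>0$. Clearly $g_{0,1}=\sigma_w^\alpha$ and $g_{l,l}=\sigma_b^\alpha$. If the claim holds for $l$, then $m_l^\alpha\asymp n_l$. Hence $m_l/a_l\to0$ and $\alpha\log m_l\sim\log n_l$. Uniformly in $t\ge1$,
\[
t^\alpha J_{r,l}(a_lt)=(1+o(1))\frac{\alpha C_\alpha\sigma_w^\alpha}{\log n_l}\int_1^{m_l}h^\alpha G_{r,l}(h)\frac{\dd h}h\to C_\alpha\sigma_w^\alpha\,g_{r,l}.
\]
So $a_l$ is admissible, and $\lambda_{r,l}=g_{r,l+1}=C_\alpha\sigma_w^\alpha g_{r,l}$.

ii) Suppose that, for some $\rho'>-1$ and every fixed $M$, we have $G_l(t)\asymp t^{-\alpha}(1+\log t)^{\rho'}$ on $1\le t\le n^M$. This holds for $l=1$ with $\rho'=\rho$. Then $\log m_l\asymp\log n$, and for $m_l\le A\le n^M$
\[
J_l(A)\asymp nA^{-\alpha}\int_0^{\log m_l}(1+\log A-y)^\rho(1+y)^{\rho'}\dd y\asymp nA^{-\alpha}(\log n)^{\rho+\rho'+1}.
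\]
Since $J_l$ is monotone, an admissible $a_l$ satisfies $a_l^\alpha\asymp n(\log n)^{\rho+\rho'+1}$. Moreover $G_{l+1}(t)=J_l(a_lt)\asymp t^{-\alpha}$ on $1\le t\le n^M$, for every $M$. So the assumption holds for $l+1$ with $\rho'=0$.\qed

\section{Necessity of the moment condition}\label{sm:nec}

\subsection{A lower limit for tails of products}

\begin{lemma}\label{lem:rudin}
Let $W,H\ge1$ be independent and let $\theta>0$. Assume that $\E W^\theta<\infty$, that $\E H^{\theta+\varepsilon}=\infty$ for all $\varepsilon>0$, and that $\P(W>t)\le C_0\P(H>t)$ for all $t\ge1$, with $C_0\ge1$. Then
\[
\liminf_{t\to\infty}\frac{\P(WH>t)}{\P(H>t)}<\infty .
\]
\end{lemma}

\begin{proof}
Suppose that $\P(WH>t)\ge K\P(H>t)$ for all $t\ge t_0\ge1$. We bound $K$ by a constant that does not depend on $t_0$. Let $F$ be continuous and nondecreasing on $[1,\infty)$, with $F(1)=1$, $F(st)\le F(s)F(t)$ and $\E F(H)<\infty$. Then
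\begin{equation}\label{eq:F}
\E F(W)\,\E F(H)\ge\E F(WH)\ge\int_{t_0}^\infty\P(WH>t)\,\dd F(t)\ge K\big[\E F(H)-\E F(H\wedge t_0)\big].
\end{equation}

If $\E H^\theta=\infty$, take $F(t)=\min(t^\theta,M)$. Dividing \eqref{eq:F} by $\E F(H)$ and letting $M\to\infty$ gives $K\le\E W^\theta$.

If $B=\E H^\theta<\infty$, take $F(t)=t^\theta\min(t^\varepsilon,M)$. As $M$ runs over $[1,\infty)$, the mean $\E F(H)$ increases continuously from $B$ to $\infty$. Choose $M$ with $\E F(H)=2B$. The tail comparison gives $\E F(W)\le2C_0B$, and $\E F(H\wedge t_0)\le t_0^\varepsilon B$. So \eqref{eq:F} yields $4C_0B^2\ge K(2-t_0^\varepsilon)B$. Letting $\varepsilon\to0$ gives $K\le4C_0B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nec}}

Let $\theta=\alpha/\gamma$. Since $\E|w|^\theta<\infty$, we have $\gamma\ge1$. Let $Y=f^{(1)}_1(x)$ and $H=|\phi(Y)|$, and let $w,w'$ be independent weights, independent of $Y$. Pick $j$ with $x_j\ne0$. Since $p_\pm>0$, for large $t$
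\[
\P(\pm Y>t)\ge\P\big(\pm w^{(1)}_{1,j}x_j>2t\big)\,\P\big(|Y-w^{(1)}_{1,j}x_j|\le t\big)\ge c\,\P(|w|>t).
\]
The lower bound on $|\phi|$ then gives, for all $t\ge1$,
\[
\P(H>t)\ge c\,\P(|w|>t^{1/\gamma})\ge c\,\P(|w|>t).
\]
In particular $\E H^{\theta+\varepsilon}=\infty$ for all $\varepsilon>0$. Lemma~\ref{lem:rudin}, applied to $|w|\vee1$ and $H\vee1$, gives
\begin{equation}\label{eq:liminf}
\liminf_{t\to\infty}\frac{\P(|w|H>t)}{\P(H>t)}<\infty .
\end{equation}

Suppose that some scaling $a_1=a(n)$ gives a limit with independent non-degenerate coordinates. The pair $(S_1^{(2)}(x),S_2^{(2)}(x))$ is a sum of $n$ iid copies of $(w,w')\phi(Y)/a(n)$. We use the classical theory of such sums \citep[Chapter XVII]{feller}, \citep[Chapter 15]{kallenberg}. It shows that $a(n)\to\infty$, that the limit is stable, and that $n$ times the law of a summand converges to the L\'evy measure $\Lambda$ of the limit, on continuity sets bounded away from the origin.

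The first coordinate is not Gaussian, because $|w|H$ has an infinite moment of some order less than $2$. Hence
\[
n\,\P(|w|H>a(n))\to c_1>0 .
\]
The coordinates are independent, so $\Lambda$ is carried by the two axes. It follows that
\[
\P(|w|\ge1)^2\,n\,\P(H>a(n))\le n\,\P\big(|w|H\ge a(n),\,|w'|H\ge a(n)\big)\to0 .
\]
For large $t$, let $n$ be the largest index with $a(n)\le t$. Then $t<a(n+1)$, and $n\to\infty$ as $t\to\infty$. Therefore
\[
\frac{\P(|w|H>t)}{\P(H>t)}\ge\frac{\P(|w|H>a(n+1))}{\P(H>a(n))}\to\infty,
\]
which contradicts \eqref{eq:liminf}.\qed

\subsection{Proof of Proposition~\ref{prop:dep}}

Write $N=n_1$, $a=a_1$, $Y=f^{(1)}_1(\X)$ and
\[
\xi(y)=1-\prod_{i\le d}\chi(\ip{u_i}{\phi(y)}/a),\qquad\xi_\infty(y)=1-\prod_{i\le d}\chi(\ip{u_i}{\phi_\infty(y)}).
\]
The expectation in the statement equals $(1-\E\xi(Y))^N$, so we need the limit of $N\E\xi(Y)$. For $l=1$, the proofs of \eqref{eq:tail}, $(H_1)$ and L3) do not use the condition $\E|w|^\alpha=\infty$. They are therefore available here, with $G_1(t)=\psi(1/t)$. Fix $M>e$ and $0<\delta<1/e$, and split the expectation in three parts.

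On $|y|\le eM$, \eqref{eq:doa} shows that $N\xi(y)\to\sum_i\kappa(\ip{u_i}{\phi(y)})$ uniformly.

Next, $\xi(ay)\to\xi_\infty(y)$ uniformly on bounded sets, both functions are bounded by $2$, and $\limsup_nN\P(|Y|>Ka)\le CK^{-\alpha}$ for every $K>0$. By L3),
\[
N\,\E[\xi(Y);|Y|>\delta a]\to\int_{|y|>\delta}\xi_\infty\,\dd\nu_{\Gamma_{\X}} .
\]

On the remaining range, use $|\xi(y)|\le C\psi((1+|y|)/a)$ and the decomposition into shells from the proof of L2):
\begin{align*}
N\,\E[|\xi(Y)|;\,eM<|Y|\le\delta a]&\le CN\int_M^{\delta a}\psi(h/a)\psi(1/h)\frac{\dd h}h\\
&\le\frac C{(\log a)^\rho}\int_{\log M}^{\log a-\log(1/\delta)}(\log a-y)^\rho y^\rho\,\dd y\\
&\le C\big[(\log M)^{\rho+1}+(\log(1/\delta))^{\rho+1}\big].
\end{align*}
The last step splits the integral at $\frac12\log a$, and $C$ does not depend on $M$ or $\delta$. Since $\rho<-1$, this bound vanishes as $M\to\infty$ and $\delta\to0$.

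Finally $\E|w|^\alpha<\infty$, so $\E|\phi(Y)|^\alpha<\infty$. Also $|\xi_\infty(y)|\le C\psi(|y|)$, which is $\nu_{\Gamma_{\X}}$-integrable by \eqref{eq:moment}. We may thus let $M\to\infty$ and $\delta\to0$ in the first two parts, which completes the proof.\qed

\end{document}
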